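# Sharp Thresholds for Efficient Social Learning Under a Mismatched Signal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players guess a binary state one after another, each using a private signal of unbounded strength and the earlier guesses. Learning is *efficient* if the expected number of wrong guesses is finite. Arieli, Babichenko, Müller, Pourbabaee and Tamuz studied players who misjudge the distribution of the others' signals. They characterized efficiency when the true and the assumed tail exponents differ, and left the case of equal exponents open. We settle this case by a necessary and sufficient integral test, and determine the error probability up to a constant factor. If the common exponent is $\alpha$ and strong signals are $\rho$ times more frequent than assumed, then the threshold for efficiency is $\rho=\alpha$ and the polynomial learning rate is $\min\{\rho,1+\alpha\}/\alpha$. The test extends to asymmetric, atomic and Gaussian models. We also show that, for an arbitrary signal distribution, some mismatch gives efficient learning if and only if some profile of decision rules does. This happens exactly when the distribution function $F$ of the private belief satisfies $\int_0^1\log\frac1{F(1-F)}<\infty$.

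## 1 Introduction

A physician choosing a treatment, or a firm choosing a technology, can often see what others chose but not the evidence they had. To interpret their choices, she must assume something about the quality of that evidence, and her assumption is unlikely to be exact. In the classical herding model [2, 4], players with the correct assumption and with signals of unbounded strength eventually all choose correctly [15]. The expected number of players who err along the way can nevertheless be infinite [10, 14].

An example shows how a wrong assumption can help. Suppose that private beliefs are uniform on $[0,1]$, and that the first $t$ players all guessed wrongly. The next player contradicts them with probability about $1/t$. The wrong run therefore survives to time $t$ with probability of order $1/t$, and its mean length is infinite.

Now let the players believe that strong signals are $\rho>1$ times rarer than they are. Each agreement then looks less informative, and the public belief hardens more slowly. The chance of a contradiction becomes $\rho/t$, so the wrong run survives with probability of order $t^{-\rho}$, which is summable. A correct run is contradicted with probability of order $t^{-2}$ only, and can still last forever.

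Arieli et al. [1] call such players *condescending*. They assume that the true and the assumed distribution functions of the private belief are $\Theta(u^\alpha)$ and $\Theta(u^\beta)$ near zero. For $\beta\ne\alpha$ they prove that learning is efficient exactly when $\alpha<\beta<\alpha+1$. For $\beta=\alpha$ they conjecture that both outcomes are possible, and they leave open which properties of the distributions decide between them [1, Sec. 3]. This case contains every bounded-factor misjudgment of the tails, including the example above.

Our approach comes from Huleihel and Shayevitz [11], who study a different model with binary signals. There, player $t$ reveals her signal with a probability of order $1/t$, which the others misjudge. Their key observation is that the drift of the mismatched log-likelihood ratio is set by the *assumed* rate of dissent, while its jumps occur at the *true* rate. At scale $1/t$, a constant ratio between these rates changes the polynomial learning rate and produces phase transitions. Our model has no revealers, but players with strong signals take their role. When $\beta=\alpha$, they dissent from a wrong run at a rate of order $1/t$, and the ratio of the two rates is again decisive.

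**Main Contributions.** We first solve the problem of [1] (Theorem 2). We then find the order of the expected number of errors at every horizon for a much wider class of models, with no symmetry, continuity or power-law assumption (Theorem 3). For unequal exponents we obtain rates, and a second phase transition at $\beta=\alpha+1$ (Theorem 4).

Finally, we compare mismatch with arbitrary decision rules. We characterize the signal distributions for which efficient learning is possible at all, and show that a mismatch always suffices to achieve it (Theorem 5). For power-law and Gaussian signals, a simple mismatch attains the best order of error probability available to any decision rules (Theorem 6).

**Related work.** Without mismatch, Rosenberg and Vieille [14] show that symmetric continuous signals give efficient learning if and only if $\int_0^1 1/F<\infty$. Hann-Caruthers, Martynov and Tamuz [10] study the speed of the public belief. From these papers and from [1] we borrow the decomposition into runs and the comparison with a differential equation. The observation that a late error requires one long run appears in [10], and the bound on the belief at the start of a run appears in [1] for power-law tails.

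Whether misspecified players learn at all is studied in [5, 7, 9]. Our criterion for almost sure learning extends the herd criteria of [1, 7]. Benefits of overconfidence were observed, mainly numerically, in [3]. Optimal revealing probabilities for binary signals were found in [13], and our converse bounds use its principle that wrong runs must be challenged at rate $1/t$. Randomized reports speed up the public belief for Gaussian signals, but produce infinitely many wrong reports [12].

A planner who dictates the decision rules under discounting is studied in [16]. Brandl, Huang and Jain [6] show that disclosure and a finite budget of transfers cannot restore efficiency. They also note [6, Sec. 3] that dictated rules can restore it for power-law tails, as a consequence of [1]. Theorem 5 decides this last question for every signal distribution.

## 2 Problem Setup

The state $\theta\in\{+,-\}$, identified with $\pm1$, equals $+$ with probability $\pi\in(0,1)$. We identify a signal with its log-likelihood ratio. Thus a *signal model* is a pair $\mathcal P=(P_+,P_-)$ of probability measures on $\mathbb R$ with $dP_+/dP_-=e^x$. Given $\theta$, the private signals $X_1,X_2,\dots$ are i.i.d. with law $P_\theta$. For $s\in\{+,-\}$ and $x\ge0$, define the tails

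$$p_s(x)\triangleq P_s(sX>x),\qquad \bar p_s(x)\triangleq P_{-s}(sX>x)=\int_{(x,\infty)}e^{-y}\,|dp_s(y)|\le e^{-x}p_s(x).\tag{1}$$

The model is *unbounded* if $p_\pm(x)>0$ for all $x$. In that case also $p_\pm(0)<1$. It is *symmetric* if $p_+=p_-$, and we then omit the subscript. A symmetric model is *tail-regular with exponent* $\alpha>0$ if $p(x)\asymp e^{-\alpha x}$. Here $f\asymp g$ means $cg\le f\le Cg$. The positive constants $c,C$ may change from line to line, but never depend on the time or on the history.

Let $F$ be the distribution function of the private belief $1/(1+e^{-X})$ under $(P_++P_-)/2$. For all but countably many $x\geq 0$,

$$F\Big(\frac1{1+e^{x}}\Big)=\frac{p_-(x)+\bar p_-(x)}2,\qquad 1-F\Big(\frac1{1+e^{-x}}\Big)=\frac{p_+(x)+\bar p_+(x)}2.\tag{2}$$

Hence tail-regularity is the condition $F(u)=\Theta(u^\alpha)$ of [1].

Each player reads her own signal correctly. It is commonly believed, however, that the other signals follow an unbounded model $\mathcal Q=(Q_+,Q_-)$, with tails $q_s,\bar q_s$ and belief distribution $\tilde F$. The players use the mismatched maximum a posteriori (MAP) rule. Starting from $J_1=\log\frac{\pi}{1-\pi}$, the guesses $Z_t$ and the public log-likelihood ratios $J_t$ satisfy

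$$Z_t=\operatorname{sign}(J_t+X_t),\qquad J_{t+1}=J_t+\log\frac{Q_+(I_t)}{Q_-(I_t)},\tag{3}$$

where $I_t$ is the half-line of signals that would have produced $Z_t$. In a tie, $Z_t=Z_{t-1}$, with $Z_0=+$.

The assumed tails can be prescribed almost freely. Let $q_\pm:[0,\infty)\to(0,1/2]$ be right-continuous, nonincreasing and vanishing at infinity. Define $\bar q_\pm$ by the integral in (1), and suppose that

$$q_+(0)-\bar q_+(0)=q_-(0)-\bar q_-(0).\tag{4}$$

Under $Q_s$, give $sX$ the tail $q_s$, give $-sX$ the tail $\bar q_{-s}$, and put the remaining mass at zero. By (4) this mass does not depend on $s$, so $\mathcal Q$ is a signal model. The atom at zero can be replaced by a symmetric atomless model on $[-1,1]$ of the same weight, without changing the tails beyond $1$.

Following [11], we define the error probability, the expected total number of errors, and the polynomial learning rate by

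$$\mathsf P_{e,t}\triangleq\mathbb P(Z_t\ne\theta),\qquad \mathsf{TE}_t\triangleq\sum_{n\le t}\mathsf P_{e,n},\qquad \mathsf E(\mathcal P,\mathcal Q)\triangleq\liminf_{t\to\infty}\frac{-\log\mathsf P_{e,t}}{\log t}.$$

*Asymptotic learning* means that almost surely only finitely many players err. Learning is *efficient* if $\sup_t\mathsf{TE}_t<\infty$. The known result is the following.

**Theorem 1** ([1, Theorem 1]). *Let $\mathcal P$ and $\mathcal Q$ be atomless and tail-regular, with exponents $\alpha\ne\beta$. Then asymptotic learning, efficient learning, and the condition $\alpha<\beta<\alpha+1$ are equivalent.*

Our proofs do not use this theorem.

## 3 Main Results

We begin with the case that Theorem 1 excludes.

**Theorem 2 (Equal exponents).** *Let $\mathcal P$ and $\mathcal Q$ be tail-regular with the same exponent $\alpha$. Learning is efficient if and only if*

$$\int_0^\infty\exp\Big(\alpha x-\int_0^x\frac{p(y)}{q(y)}\,dy\Big)dx<\infty.\tag{5}$$

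*Moreover, with $G(t)\triangleq\exp\big(-\int_0^{(\log t)/\alpha}p/q\big)$,*

$$\mathsf P_{e,t}\asymp G(t)+t^{-1-1/\alpha}\int_1^tG(u)\,du.\tag{6}$$

*In particular, if $\frac1x\int_0^xp/q\to\rho$, then:*

- *If $\rho<\alpha$, learning is not efficient, and $\mathsf E(\mathcal P,\mathcal Q)=\rho/\alpha$.*
- *If $\alpha<\rho\le1+\alpha$, learning is efficient, and $\mathsf E(\mathcal P,\mathcal Q)=\rho/\alpha$.*
- *If $\rho\ge1+\alpha$, learning is efficient, and $\mathsf E(\mathcal P,\mathcal Q)=1+1/\alpha$.*

In the notation of [1], the substitution (2) turns (5) into

$$\int_0^{1/2}u^{-1-\alpha}\exp\Big(-\int_u^{1/2}\frac{F(v)}{\tilde F(v)}\frac{dv}v\Big)du<\infty.$$

Every $\rho>0$ is realized by $q=\min\{1/2,p/\rho\}$. Both outcomes therefore occur for every tail-regular $\mathcal P$, which confirms the conjecture of [1]. The test also decides the threshold itself. For instance, if $p/q=\alpha+a/x$ for large $x$, then learning is efficient exactly when $a>1$.

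The two terms in (6) come from two kinds of error. The first is a wrong run that starts early and is still alive at time $t$. The second is a correct run that is broken late. Increasing $\rho$ improves the exponent of the first term until it meets that of the second, at $\rho=1+\alpha$.

We next drop the power-law assumption. A pair of unbounded models is *regular* if the following hold for both values of $s$:

- **(R1)** $\liminf_{x\to\infty}q_s(x+2q_s(x))/q_s(x)>0$.
- **(R2)** There is $M$ such that $q_s(x+M)\le q_s(x)/2$ for all $x\ge0$.
- **(R3)** $\int_{(0,\infty)}\log(1/q_s)\,|dp_s|<\infty$.

The true model enters only through the moment condition (R3). A pair is regular whenever each of its members is tail-regular or Gaussian. Define

$$D_s\triangleq\log\frac{1-\bar q_s}{1-q_s},\qquad T_s(x)\triangleq\int_0^x\frac{dy}{D_s(y)},\qquad \xi_s\triangleq T_s^{-1},$$

$$H_s(x)\triangleq\int_0^x\frac{-\log(1-p_s(y))}{D_s(y)}\,dy,\qquad S_s(t)\triangleq e^{-H_s(\xi_s(t))},\qquad A_s(t)\triangleq\int_0^tS_s(u)\,du.$$

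Define $\bar H_s,\bar S_s,\bar A_s$ in the same way, with $\bar p_s$ in place of $p_s$. The integrand of $H_s$ is the true rate of dissent divided by the assumed drift. It plays the role of the mismatch ratio in [11].

**Theorem 3 (General mismatch).** *For every regular pair,*

$$\mathsf{TE}_t\asymp\sum_{s=\pm}\frac{t\,A_s(t)}{A_s(t)+\bar A_{-s}(t)}.\tag{7}$$

*Learning is efficient if and only if, for both $s$,*

$$\int_0^\infty\frac{\bar p_s}{q_s}<\infty\quad\text{and}\quad\int_0^\infty\frac{e^{-H_s}}{q_s}<\infty.\tag{8}$$

*Asymptotic learning holds if and only if, for both $s$, $\int_0^\infty\bar p_s/q_s<\infty$ and $\int_0^\infty p_s/q_s=\infty$.*

When $\mathcal Q=\mathcal P$, we have $H_s(x)=x+\bar H_s(x)=x+O(1)$. For symmetric signals, (8) then reduces to the condition $\int_0^11/F<\infty$ of [14]. For unequal exponents we obtain a quantitative form of Theorem 1.

**Theorem 4 (Unequal exponents).** *Let $\mathcal P$ and $\mathcal Q$ be tail-regular, with exponents $\alpha$ and $\beta$.*

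- *If $\beta<\alpha$ or $\beta>\alpha+1$, then $\mathsf{TE}_t\asymp t$.*
- *If $\alpha<\beta<\alpha+1$, then $\mathsf P_{e,t}\asymp t^{-(1+\alpha)/\beta}$.*
- *If $\beta=\alpha+1$ and $\bar p/q\to\eta$, then $\mathsf{TE}_t=t^{\min\{1,\eta/\beta\}+o(1)}$.*

At $\beta=\alpha+1$ no herd lasts forever, yet the expected fraction of errors vanishes when $\eta<\beta$.

We now ask how the best mismatch compares with the best conceivable behavior. In a general *profile of decision rules*, $Z_t$ may be any measurable function of $Z_1,\dots,Z_{t-1}$, $X_t$ and independent private randomness.

**Theorem 5 (Attainability).** *For an arbitrary signal model $\mathcal P$, the following are equivalent:*

1. *Some profile of decision rules gives efficient learning.*
2. *For some unbounded $\mathcal Q$ with $q_\pm\le p_\pm$, the mismatched MAP rule gives efficient learning.*
3. *$\int_0^\infty e^{-x}\log(1/p_s(x))\,dx<\infty$ for both $s$.*

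By (2), the third condition says that $\int_0^1\log\frac1{F(1-F)}<\infty$. Gaussian signals satisfy it. A model with $p(x)=\exp(-e^x)$ for large $x$ does not. For that model Bayesian players learn almost surely, but no decision rules make the expected number of errors finite.

In the last result, *Gaussian* means $P_s=\mathcal N(sm,2m)$ with $m>0$. This is the law of the log-likelihood ratio of a normal signal with a state-dependent mean.

**Theorem 6 (Optimal rate).** *Let $\varepsilon_t\triangleq t^{-1-1/\alpha}$ if $\mathcal P$ is tail-regular with exponent $\alpha$, and $\varepsilon_t\triangleq t^{-1}e^{-2\sqrt{m\log t}}$ if $\mathcal P$ is Gaussian. Every profile of decision rules satisfies*

$$\limsup_{t\to\infty}\mathsf P_{e,t}/\varepsilon_t>0.$$

*The mismatched MAP rule attains $\mathsf P_{e,t}\asymp\varepsilon_t$ whenever $\mathcal Q$ is symmetric and, for large $x$:*

- *$q(x)=p(x)/\rho$ with $\rho\ge1+\alpha$, in the tail-regular case;*
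- *$q(x)=p(x)/(\rho x)$ with $\rho>1/(2m)$, in the Gaussian case.*

## 4 Proof of Main Results

### 4.1 Preliminaries on runs

A *run* is a maximal block of equal guesses. It is *correct* if these guesses equal $\theta$, and *wrong* otherwise. The *depth* after player $t$ is $|J_{t+1}|$. The *initial depth* of a run is the depth after its first player. Given $\theta$, the pair $(Z_t,J_{t+1})$ is a time-homogeneous Markov chain. We write $\sigma_j$ for the first player of the $j$th run, with $\sigma_j=\infty$ if there is no such run, and $N_j$ for its length.

**Lemma 1.** *Let $\mathcal Q$ be unbounded.*

*(a) $D_s$ is positive and nonincreasing, and $q_s-\bar q_s\le D_s\le-\log(1-q_s)$. Hence $D_s=q_s(1+O(e^{-x}+q_s))$ as $x\to\infty$, and $D_s\asymp q_s$ on $[0,\infty)$.*

*(b) In a run of the guess $-s$ with initial depth $x_0$, the successive depths satisfy $x_{k+1}=x_k+D_s(x_k)$. Given the history up to its first player, its length $N$ satisfies*

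$$\mathbb P(N>n)=\prod_{k=0}^{n-1}\big(1-p_s(x_k)\big)\tag{9}$$

*if the run is wrong. If it is correct, the same holds with $\bar p_s$.*

*(c) Under (R2), all initial depths are at most a constant $B$.*

*Proof.* (a) The bounds follow from $D_s=\int_{\bar q_s}^{q_s}du/(1-u)$ and $\bar q_s<q_s$. Also, $e^{D_s(x)}$ is the $Q_s$-mean of $e^{-sX}$ given $sX\le x$, which is nonincreasing in $x$.

(b) If $Z_t=+$, then $I_t\subset[-J_t,\infty)$. Thus $Q_+(I_t)\ge e^{-J_t}Q_-(I_t)$ and $J_{t+1}\ge0$. Likewise, $Z_t=-$ gives $J_{t+1}\le0$. This is the overturning principle of [15]. After the guess $-s$ at depth $x$, the next player therefore dissents exactly when $sX>x$. If she agrees, (3) increases the depth by $D_s(x)$.

(c) A dissent at depth $x$ starts a run of initial depth $\log(q_s(x)/\bar q_s(x))-x$. By (R2),

$$\bar q_s(x)\ge e^{-x-M}\big(q_s(x)-q_s(x+M)\big)\ge\tfrac12e^{-x-M}q_s(x),\tag{10}$$

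so this depth is at most $M+\log2$. The first run has only two possible initial depths. ∎

The argument for (10) also gives $\bar p\asymp e^{-x}p$ for tail-regular and Gaussian models.

At equal exponents, an error of a constant factor in the exponent of (9) would change the answer. The next lemma evaluates that exponent up to an additive constant.

**Lemma 2.** *For a regular pair, uniformly in $x_0\in[0,B]$, $k\ge0$ and $n\ge1$, a run of the guess $-s$ satisfies*

$$\xi_s(k)\le x_k\le\xi_s(C(k+1)).\tag{11}$$

*Moreover, $\mathbb P(N\ge n)\asymp S_s(n)$ if the run is wrong, and $\mathbb P(N\ge n)\asymp\bar S_s(n)$ if it is correct.*

*Proof.* We omit $s$. By (R1) and Lemma 1(a), there is $K$ such that $D(x)\le KD(x+D(x))$ for all $x\geq 0$. Thus $r_k\triangleq D(x_k)/D(x_{k+1})$ lies in $[1,K]$. Since $D$ is nonincreasing,

$$1\le T(x_{k+1})-T(x_k)\le r_k\le\min\{K,\ 1+K\log r_k\}.$$

Summing gives (11), and also

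$$k\le T(x_k)\le T(B)+k+K\log\frac{D(0)}{D(x_k)}.\tag{12}$$

Let $\kappa(y)\triangleq\#\{k\ge0:x_k<y\}$. We claim that

$$|\kappa(y)-T(y)|\le C\big(1+\log(1/q(y))\big).\tag{13}$$

For $y\le x_0$, the left side is at most $T(B)$. Otherwise, let $k=\kappa(y)-1$, so that $x_k<y\le x_{k+1}$. Then $T(x_k)\le T(y)\le T(x_k)+K$ and $D(x_k)\ge D(y)\ge cq(y)$. Now (13) follows from (12).

Put $h\triangleq-\log(1-p)$, and let $\nu$ be the measure on $(0,\infty)$ with $\nu((x,\infty))=h(x)$. It satisfies $\nu\le|dp|/(1-p(0))$. By Fubini's theorem,

$$\sum_{k=0}^{n-1}h(x_k)=\int\min\{n,\kappa(y)\}\,\nu(dy),$$

$$H(\xi(n))=\int_0^nh(\xi(u))\,du=\int\min\{n,T(y)\}\,\nu(dy).$$

By (13) and (R3), these quantities differ by at most a constant. Hence (9) gives $\mathbb P(N>n)\asymp S(n)$. Since $h$ is bounded, $S(n+1)\asymp S(n)$, which proves the claim for wrong runs. The same argument applies to correct runs, because $|d\bar p|\le|dp|$. ∎

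The last lemma passes from run lengths to the error of a given player. The lengths are dependent, since each run determines the initial depth of the next, so we use a renewal inequality. Call a positive nonincreasing function $f$ on $[0,\infty)$ *doubling* if $f(t)\le Cf(2t)$ for all $t$. Such a function satisfies $f(t/k)\le Ck^bf(t)$ for some $b$ and all $k\ge1$. It also satisfies $f(t-1)\le Cf(t)$ for $t\ge1$.

**Lemma 3.** *Consider a regular pair of symmetric models with $\int_0^\infty\bar p/q<\infty$, and put $g(t)\triangleq\bar p(\xi(t))$. If $g$ and $w\triangleq S+g$ are doubling, then*

$$\mathsf P_{e,t}\asymp S(t)+g(t)A(t).$$

*Proof.* Fix the state. We have $\int_0^\infty g=\int_0^\infty\bar p/D<\infty$ and $\bar S(\infty)>0$. By Lemma 2, each correct run is infinite with conditional probability at least some $\delta\in(0,1)$. Consequently,

$$\mathbb P(\sigma_j<\infty)\le(1-\delta)^{\lfloor(j-1)/2\rfloor}.\tag{14}$$

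By (9), (11) and the doubling of $g$, a correct run also satisfies

$$\mathbb P(N=n)=\mathbb P(N\ge n)\,\bar p(x_{n-1})\asymp g(n).\tag{15}$$

*Lower bound.* Both values of $Z_1$ have positive probability. Player $t$ errs if the first run is wrong and $N_1\ge t$. She also errs if the first run is correct, $N_1=t-n$ and $N_2\ge n$, for some $1\le n<t$. These events are disjoint, so

$$\mathsf P_{e,t}\ge cS(t)+c\sum_{n=1}^{t-1}g(t-n)S(n)\ge c\big(S(t)+g(t)A(t)\big).$$

*Upper bound.* Allow the chain to start at time $1$ from either guess and from any depth in $[0,B]$. The estimates above hold uniformly over these starts. Let $e(t)$ be the supremum, over all starts, of the probability that player $t$ errs. Put $V(t)\triangleq\sum_{n=1}^te(n)$ and $t_j\triangleq t/(j(j+1))$.

Suppose that player $t$ errs and belongs to run $k$. Then $N_1+\dots+N_k\ge t>t_1+\dots+t_k$, so $N_j\ge t_j$ for some $j\le k$. Fix $j$ and condition on the history up to player $\sigma_j\le t$.

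If run $j$ is wrong, the probability that $N_j\ge t_j$ is at most $CS(t_j)$. If run $j$ is correct, its length must be some $n$ with $t_j\le n\le t-\sigma_j$. By (15), each such value has probability at most $Cg(t_j)$. Given this value, player $t$ errs with probability at most $e(t-\sigma_j-n+1)$. As $n$ varies, these arguments are distinct integers in $[1,t-1]$. This case therefore contributes at most $Cg(t_j)V(t-1)$.

Summing over $j$ with (14), and then using the doubling property, we obtain

$$e(t)\le C\sum_{j\ge1}(1-\delta)^{j/2}\big[w(t_j)+g(t_j)V(t-1)\big]\le Cw(t)+Cg(t)V(t-1).\tag{16}$$

Thus $V(t)\le(1+Cg(t))V(t-1)+Cw(t)$. Since $\sum_tg(t)<\infty$, iteration gives $V(t)\le C\sum_{n=1}^tw(n)\le CA(t)$. Substituting this into (16) completes the proof. ∎

### 4.2 Proof of Theorem 2

For tail-regular models with exponents $\alpha$ and $\beta$, Lemma 1(a) gives $1+T(x)\asymp e^{\beta x}$. Hence

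$$\xi(t)=\frac{\log(1+t)}{\beta}+O(1),\qquad g(t)\asymp(1+t)^{-(1+\alpha)/\beta}.\tag{17}$$

Now let $\beta=\alpha$. Then $p/q$ is bounded, and $\bar p/q\le Ce^{-x}$ is integrable. By Lemma 1(a),

$$\frac{-\log(1-p)}{D}=\frac pq+O(e^{-x}+e^{-\alpha x}),$$

so $H(x)=\int_0^xp/q+O(1)$. Since $p/q$ is bounded, (17) shows that $S(t)\asymp G(t)$ for $t\ge1$, and that $S$ is doubling. Lemma 3 now gives (6).

The right side of (6) is summable if and only if $\int_1^\infty G<\infty$. The substitution $t=e^{\alpha x}$ turns this condition into (5).

Finally, if $\frac1x\int_0^xp/q\to\rho$, then $G(t)=t^{-\rho/\alpha+o(1)}$. The second term of (6) is then $t^{-(1+\min\{\rho,\alpha\})/\alpha+o(1)}$. Hence $\mathsf E(\mathcal P,\mathcal Q)=\min\{\rho,1+\alpha\}/\alpha$. Condition (5) holds for $\rho>\alpha$ and fails for $\rho<\alpha$. ∎

### 4.3 Proof of Theorem 3

We use a truncated-mean argument from renewal theory (cf. [8]). Condition on $\theta=s$. Let $W_t$ be the number of errors among the first $t$ players. Let $U$ and $\bar U$ be the expected numbers of wrong and of correct runs that start by time $t$. Runs alternate, so $|U-\bar U|\le1$. Both numbers are at least $\min_z\mathbb P(Z_1=z\mid\theta=s)>0$. Therefore $U\asymp\bar U$.

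On every sample path,

$$t\le\sum_{j:\,\sigma_j\le t}\min\{N_j,t\}\le2t,\qquad W_t\le\sum_{j:\,\sigma_j\le t,\ j\text{ wrong}}\min\{N_j,t\}\le W_{2t}.\tag{18}$$

Condition on the history up to $\sigma_j$. By Lemma 2, the mean of $\min\{N_j,t\}$ is of order $A_s(t)$ for a wrong run, and of order $\bar A_{-s}(t)$ for a correct one. Taking expectations in the first part of (18) gives $U\cdot(A_s(t)+\bar A_{-s}(t))\asymp t$. The second part then gives

$$\mathbb E[W_t\mid\theta=s]\le Cf_s(t),\qquad \mathbb E[W_{2t}\mid\theta=s]\ge cf_s(t),\qquad f_s(t)\triangleq\frac{tA_s(t)}{A_s(t)+\bar A_{-s}(t)}.$$

The functions $A_s$ and $\bar A_{-s}$ are increasing and concave, and vanish at zero. Hence $f_s(\lfloor t/2\rfloor)\asymp f_s(t)$ for $t\ge2$, and (7) follows.

Next, $f_s\ge A_s/2$, so $f_s$ can be bounded only if $A_s(\infty)=\int_0^\infty e^{-H_s}/D_s$ is finite. When it is finite, $f_s(t)\asymp t/\bar A_{-s}(t)$. This is bounded exactly when $\bar S_{-s}(\infty)>0$, that is, when $\int_0^\infty\bar p_{-s}/q_{-s}<\infty$. Since $D_s\asymp q_s$, we obtain (8).

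It remains to treat asymptotic learning in state $s$, again by Lemma 2. If $\int p_s/q_s<\infty$, then $S_s(\infty)>0$, and the first run is wrong and infinite with positive probability. If $\int\bar p_{-s}/q_{-s}=\infty$, then almost surely every correct run ends, so there are infinitely many errors. In the remaining case, almost surely every wrong run ends, and each correct run is infinite with conditional probability bounded away from zero. Almost surely, one of them is infinite. ∎

### 4.4 Proof of Theorem 4

We have $p/q\asymp e^{(\beta-\alpha)x}$ and $\bar p/q\asymp e^{(\beta-\alpha-1)x}$. If $\beta<\alpha$, then $H$ is bounded. Thus $A(t)\asymp t$, and (7) gives $\mathsf{TE}_t\asymp t$.

If $\beta>\alpha$, then (17) gives $S(t)\le C\exp(-ct^{1-\alpha/\beta})$, so $A(t)\asymp1$. For $\beta<\alpha+1$, we have $w\asymp g$, and Lemma 3 gives $\mathsf P_{e,t}\asymp g(t)$. For $\beta>\alpha+1$, the same reasoning as for $A$ gives $\bar A(t)\asymp1$, so $\mathsf{TE}_t\asymp t$.

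For $\beta=\alpha+1$ and $\bar p/q\to\eta$, we have $\bar H(x)\sim\eta x$. Thus $\bar S(t)=t^{-\eta/\beta+o(1)}$ and $\bar A(t)=t^{\max\{0,1-\eta/\beta\}+o(1)}$. Formula (7) gives the claim. ∎

### 4.5 Proof of Theorem 5

Statement 2 trivially implies statement 1.

#### 4.5.1 Converse: 1 implies 3

Take an efficient profile and fix $s$. In state $-s$, the guesses are almost surely eventually equal to $-s$. There are countably many such sequences, so one of them, say $z$, has positive probability. Choose $n$ such that $z_t=-s$ for all $t>n$.

For $t>n$, let $\psi_t(X_t)$ be the probability, given her signal, that player $t$ guesses $s$ after the history $z_1,\dots,z_{t-1}$. Put

$$a_t\triangleq\int\psi_t\,dP_{-s},\qquad b_t\triangleq\int\psi_t\,dP_s.$$

The measures $P_+$ and $P_-$ are equivalent, so every finite prefix of $z$ also has positive probability in state $s$. In particular, $b_t<1$. Considering the two states in turn gives

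$$\mathsf P_{e,t}\ge c\,a_t,\qquad \mathsf P_{e,t}\ge c\prod_{k=n+1}^t(1-b_k).\tag{19}$$

Since $dP_{-s}/dP_s=e^{-sX}\ge\int_0^\infty e^{-x}\mathbf 1\{sX\le x\}\,dx$, we have

$$a_t\ge\int_0^\infty e^{-x}\big(b_t-p_s(x)\big)_+\,dx.\tag{20}$$

Restricting this integral to $[x,\infty)$ yields

$$b_t\le p_s(x)+e^xa_t\qquad\text{for every }x\ge0.\tag{21}$$

By (19), $\sum_ta_t<\infty$, so (21) shows that $b_t\to0$. The products in (19) are nonincreasing and summable, and are therefore $O(1/t)$. Since $-\log(1-b)\le2b$ for $b\le1/2$, it follows that

$$\sum_{n<k\le t}b_k\ge\tfrac12\log t-C\qquad\text{for all }t\ge1.$$

For $r\in(0,1]$, taking $t=\lceil1/r\rceil$ gives

$$\sum_{k>n}(b_k-r)_+\ge\sum_{n<k\le t}b_k-tr\ge\tfrac12\log(1/r)-C-2.$$

For $r=0$ the left side is infinite. Summing (20) over $t$, we conclude that

$$\infty>\sum_{t>n}a_t\ge\frac12\int_0^\infty e^{-x}\log\frac1{p_s(x)}\,dx-C-2.$$

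#### 4.5.2 Achievability: 3 implies 2

Statement 3 forces $\mathcal P$ to be unbounded. For integers $j\ge0$, put

$$u_{s,j}\triangleq1+j+\log\frac1{p_s(j+2)},\qquad \lambda_{s,j}\triangleq L_s\sum_{i=0}^j2^{j-i}u_{s,i},\qquad q_s(x)\triangleq\frac{p_s(x)}{\lambda_{s,\lfloor x\rfloor}}.$$

The quantity $q_s(0)-\bar q_s(0)$ is positive and proportional to $1/L_s$. We can therefore choose $L_\pm\ge16$ so that (4) holds. This defines an unbounded model $\mathcal Q$ with $q_s\le p_s/16$.

Since $\lambda_{s,j+1}\ge2\lambda_{s,j}$, condition (R2) holds with $M=1$. All parts of Lemma 1 thus apply. We will not need (R1) or (R3). From now on we omit $s$.

Statement 3 and the monotonicity of $p$ give $\sum_je^{-j}u_j<\infty$. Because $2<e$, it follows that

$$\sum_je^{-j}\lambda_j<\infty.\tag{22}$$

Consider the depths $x_k$ of a run with $x_0\le B$. They increase to infinity, in steps $D\le2q\le1/8$. For $x\ge1$ we also have $D\ge(1-e^{-1})q\ge q/2$. Let $j_0\triangleq\lceil B\rceil+1$. The number of $k$ with $x_k<j_0+1$ is bounded uniformly in $x_0$.

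For $j\ge j_0$, let $\mathcal K_j\triangleq\{k:x_k\in[j,j+1)\}$. The steps $D(x_k)$ with $k\in\mathcal K_j$ have total length between $7/8$ and $9/8$. Hence $\sum_{k\in\mathcal K_j}q(x_k)\in[1/4,3]$, which gives

$$\frac{\lambda_j}4\le\sum_{k\in\mathcal K_j}p(x_k)\le3\lambda_j,\qquad|\mathcal K_j|\le\frac{3\lambda_j}{p(j+1)}.\tag{23}$$

For a correct run, (1), (22) and (23) give

$$\sum_k\bar p(x_k)\le C+3\sum_je^{-j}\lambda_j<\infty,$$

uniformly in $x_0$. Each term is at most $\bar p(0)<1$. By (9), the run is infinite with probability at least some $\delta>0$. The expected number of wrong runs is therefore at most $1/\delta$.

For a wrong run, note that $\lambda_{j-1}/4\ge4u_{j-1}\ge4j+\log(1/p(j+1))$. Then (9), (22) and (23) give

$$\mathbb E N\le C+\sum_{j>j_0}|\mathcal K_j|\,e^{-\lambda_{j-1}/4}\le C+3\sum_j\lambda_je^{-4j}<\infty,$$

again uniformly in $x_0$. Thus the expected number of errors is finite in both states. ∎

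### 4.6 Proof of Theorem 6

Let $y_t\triangleq(\log t)/\alpha$ in the tail-regular case, and $y_t\triangleq2\sqrt{m\log t}$ in the Gaussian case. In both cases $\varepsilon_t=e^{-y_t}/t$ is summable, and

$$\lim_{K\to\infty}\limsup_{t\to\infty}\,t\,p(y_t+K)=0.\tag{24}$$

For Gaussian signals, (24) follows from $p(x)\le e^{-(x-m)^2/(4m)}$ for $x\ge m$.

#### 4.6.1 Converse

Suppose that some profile has $\mathsf P_{e,t}=o(\varepsilon_t)$. It is then efficient, so the construction of Section 4.5.1 applies, and $a_t=o(\varepsilon_t)$ by (19). Taking $x=y_t+K$ in (21) gives

$$t\,b_t\le t\,p(y_t+K)+e^Ka_t/\varepsilon_t.$$

By (24), $b_t=o(1/t)$. The second bound in (19) now gives $\mathsf P_{e,t}\ge t^{-o(1)}$, a contradiction.

#### 4.6.2 Achievability

In the tail-regular case, $G(t)\asymp t^{-\rho/\alpha}$, and (6) gives the claim.

In the Gaussian case the pair is regular. Indeed, $q'(x)\to0$ gives (R1), $q(x+1)/q(x)\to0$ gives (R2), and $\log(1/q)=O(1+x^2)$ gives (R3). Also, $\bar p/q\le\rho xe^{-x}$ for large $x$, so $\bar p/q$ is integrable.

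For $x\ge1$ we have $p(x)\asymp x^{-1}e^{-(x-m)^2/(4m)}$. By Lemma 1(a) and l'Hôpital's rule,

$$T(x)\asymp x\,e^{(x-m)^2/(4m)}\asymp1/p(x).$$

Hence $\xi(t)=y_t+O(1)$ and $p(\xi(t))\asymp1/t$ for $t\geq 1$. Since $\bar p\asymp e^{-x}p$, we get $g(t)\asymp\varepsilon_t$, and $g$ is doubling.

Finally, $H(x)\sim\rho x^2/2$, so $S(t)=t^{-2m\rho+o(1)}$. Since $2m\rho>1$, we have $S=O(g)$ and $A(t)\asymp1$. Lemma 3 gives $\mathsf P_{e,t}\asymp\varepsilon_t$. ∎

## 5 Conclusion and Outlook

When the true and the assumed tails have the same exponent, efficiency is decided by the accumulated ratio between them. A well-chosen mismatch gives efficient learning whenever any decision rules can. For power-law and Gaussian signals it also gives the best order of error probability. Several questions remain.

1. Our rates hold up to constant factors. What is the best constant in Theorem 6, and does a mismatched MAP rule attain it?
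2. Condition (R2) bounds the initial depth of a run. Without it, one dissent can start a very deep wrong run. Which test replaces (8) in that case?
3. At $\beta=\alpha+1$ we determined the growth of the total number of errors, but not the error probability of each player.
4. All players here share one assumed model. With several assumed models the public state has several coordinates, and the thresholds are unknown to us.
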